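\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rulethm}{Rule}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\vm}{\hat v^{(m)}}
\newcommand{\um}{u^{(m)}_{k_m}}
\newcommand{\ud}{u^\dagger}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title[Sharp stopping conditions for \texttt{E-IRMGL+$\Psi$}]{Sharp stopping conditions and convergence rates for graph Laplacian assisted regularization with repeated measurements}
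\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}
We study the graph Laplacian assisted iteration of Bajpai and Giri for nonlinear ill-posed equations whose data are the mean of $m$ independent measurements with finite variance. The iteration is stopped by the statistical discrepancy principle with a factor $\tau_m$ and an iteration budget $K_m$. In Hilbert spaces, under the tangential cone condition, we show that the quantity $\gamma_m=\tau_m^2+m/K_m$ decides whether the method regularizes. It converges in probability for every admissible problem if and only if $\gamma_m\to\infty$ and $\gamma_m/m\to0$. For problems whose linearization has dense range, the first condition is replaced by $\liminf\gamma_m>0$, so every constant factor $\tau>0$ is allowed. We also prove convergence in mean square, in higher moments and almost surely, derive convergence rates, and treat a heuristic rule without a noise condition. The characterization covers the nonlinear Landweber iteration as a special case.
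\end{quote}

\begin{description}
\item[Keywords] graph Laplacian, repeated measurements, discrepancy principle, tangential cone condition, convergence rates.
\item[MSC codes] 47J06, 65J20, 47A52, 60F15.
\end{description}

\section{Introduction}
\noindent Many reconstruction tasks in imaging and parameter identification lead to an operator equation
\begin{equation}\label{eq:model}
\F(u)=v,
\end{equation}
where $\F:\mathcal D(\F)\subset\U\to\V$ acts between real separable Hilbert spaces and solutions need not depend continuously on $v$. When data of known accuracy $\delta$ are given, a standard remedy is to run the Landweber iteration until the residual falls below $\tau\delta$. The convergence theory of Hanke, Neubauer and Scherzer \cite{HNS} requires $\tau$ to exceed a constant determined by the nonlinearity of $\F$.

Graph-based methods supplement the data term with the Laplacian of a graph built from a preliminary reconstruction. For linear problems, a variational method of this kind was analyzed in \cite{Bianchi} and an iterative one in \cite{BMG}. More recent work treats iterated variational schemes with an a priori rule \cite{Aleotti}, a denoiser-driven iteration with known noise level \cite{BGJJ}, and a stochastic flow stopped either with a known noise level or under a noise condition \cite{SBG}.

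Without information on $\delta$, worst-case convergence is impossible \cite{Bak}. Repeated measurements supply this information. From independent unbiased observations $v_1,\dots,v_m$ of $v$ one forms
\[
\vm=\frac1m\sum_{i=1}^m v_i,\qquad z_m^2=\frac1{m-1}\sum_{i=1}^m\|v_i-\vm\|^2,
\]
and stops when the residual is at most $\tau_mz_m/\sqrt m$, or else after $K_m$ steps. Harrach, Jahn and Potthast \cite{HJP} analyzed this rule for spectral methods and compact linear operators with dense range. They obtained convergence in probability with a constant factor, in mean square with an emergency stop and a fourth moment, and almost surely with $\tau_m=\tau\sqrt{2\log\log m}$, $\tau>1$. Jin and Wang \cite{JW} treated linear problems with convex penalties; further references are given in \cite{BG}.

Our starting point is the method \texttt{E-IRMGL+$\Psi$} of Bajpai and Giri \cite{BG},
\begin{equation}\label{eq:scheme}
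u_{k+1}^{(m)}=u_k^{(m)}-\alpha_k^{(m)}\F'(u_k^{(m)})^*\big(\F(u_k^{(m)})-\vm\big)-\beta_k^{(m)}\Delta_{u_k^{(m)}}u_k^{(m)},
\end{equation}
where $u_0^{(m)}=\Psi_{\theta_m}(\vm)$ is an initial reconstruction and $\Delta_u$ is the graph Laplacian of $u$. Their main result \cite[Theorem 3.9]{BG} states that the stopped iterate satisfies $\E\|\um-\ud\|^p\to0$ for $p<2$, where $\ud$ is the limit of the exact-data iteration. It assumes finite dimension, a Lipschitz derivative, $\tau_m\to\infty$ and $\tau_m/\sqrt m\to0$. It also requires a budget that is calibrated against the unknown exact-data iterates, and it gives no rate. The extension to infinite dimension is posed there as an open direction.

We improve this theorem in four respects. First, we work in Hilbert spaces, drop the Lipschitz condition, and determine all schedules $(\tau_m,K_m)$ for which the method converges. Put
\begin{equation}\label{eq:gamma}
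\gamma_m:=\tau_m^2+\frac m{K_m}.
\end{equation}
The condition $\gamma_m/m\to0$ is necessary. Given it, Theorem~\ref{thm:main} proves convergence under the following conditions.
\begin{center}
\begin{tabular}{lll}
\toprule
Class of problems & In probability & Almost surely\\
\midrule
general & $\gamma_m\to\infty$ & $\gamma_m/\log\log m\to\infty$\\
$\F'(\ud)$ has dense range & $\liminf\gamma_m>0$ & $\liminf\gamma_m/\log\log m>0$\\
\bottomrule
\end{tabular}
\end{center}
For instance, if $\tau_m\to\infty$ and $\tau_m/\sqrt m\to 0$, then every budget $K_m\to\infty$ works. With dense range, any constant $\tau_m=\tau>0$ works, however close the tangential cone constant is to one. Convergence holds for $p=2$ under the hypotheses of \cite{BG}. If the iterates are confined to a ball, it holds in every moment in which the initial reconstruction converges.

Second, both conditions for convergence in probability are necessary for their class. So is the almost sure condition in the second row, when $\gamma_m$ is nondecreasing (Theorem~\ref{thm:sharp}). Third, we prove rates. In the finite-dimensional setting of \cite{BG}, $O(\log m)$ steps bring the mean square distance to the solution set down to $O(1/m)$ (Theorem~\ref{thm:closed}). Under a source condition of order $\mu\le 1$ and structural conditions on $\F$ and the graph, the error is of order $(\tau_m/\sqrt m)^{\mu/(1+\mu)}$ (Theorem~\ref{thm:source}). Finally, a heuristic choice among the computed iterates converges without any noise condition (Theorem~\ref{thm:heur}).

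For bounded $\tau_m$, the noise can exceed the threshold with probability bounded away from zero, so the usual monotonicity of the error is unavailable. We therefore measure the distance to a random point near $\ud$ which fits almost all of the noise. This is a nonlinear substitute for the spectral argument of \cite[Lemma 1]{HJP}. Our rate proof follows the source element along the iteration, an idea due to Jin \cite{Jin}.

Section~\ref{sec:method} describes the setting. Section~\ref{sec:stat} contains the convergence theorem and the rates, and Section~\ref{sec:heur} treats the heuristic rule. Section~\ref{sec:sharp} gives the counterexamples and Section~\ref{sec:concl} concludes. Two probabilistic estimates are proved in Appendix~\ref{sec:app}.

\section{The \texttt{E-IRMGL+$\Psi$} method in Hilbert spaces}\label{sec:method}

\subsection{Images and graphs}
Let $\mathcal S$ be a $\sigma$-finite measure space such that $\U=L^2(\mathcal S)$ is separable. Let $\lambda>0$, and let $g\ge0$ be a symmetric measurable kernel with $\sup_a\int g(a,b)\,db\le D_N<\infty$. In the manner of \cite{GO}, define
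\[
(\Delta_uw)(a)=\int_{\mathcal S}g(a,b)\,e^{-|u(a)-u(b)|^2/\lambda}\big(w(a)-w(b)\big)\,db,\qquad G(u):=\Delta_uu .
\]
A finite pixel set with counting measure gives the Laplacian of \cite{BG}. For $g=0$, \eqref{eq:scheme} is a nonlinear Landweber iteration.

\begin{lemma}\label{lem:graph}
For all $u,w\in\U$ we have $\|G(u)-G(w)\|\le2D_N\|u-w\|$ and $\langle G(u),u\rangle\ge0$.
\end{lemma}
\begin{proof}
We have $G(u)(a)=\int g(a,b)\psi(u(a)-u(b))\,db$, where $\psi(t)=te^{-t^2/\lambda}$ satisfies $|\psi'|\le1$. With $h=u-w$, this gives $|G(u)-G(w)|(a)\le\int g(a,b)(|h(a)|+|h(b)|)\,db$, and Schur's test yields the first claim. By symmetry, $2\langle G(u),u\rangle=\iint g(a,b)\,\psi(u(a)-u(b))(u(a)-u(b))\,da\,db\ge0$.
\end{proof}

\subsection{Assumptions and stopping rules}
We write $\B_r(u)$ for the closed ball of radius $r$ about $u$.

\begin{assumption}\label{ass:F}
The operator $\F$ is continuously Fr\'echet differentiable on the Borel set $\mathcal D(\F)$. There are $u_0\in\U$, $\wp>0$, $B>0$ and $\eta\in[0,1)$ such that $\B:=\B_{3\wp}(u_0)\subset\mathcal D(\F)$ and:
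\begin{enumerate}
\item[(A1)] $\|\F'(u)\|\le B$ for $u\in\B$;
\item[(A2)] $\|\F(u)-\F(w)-\F'(w)(u-w)\|\le\eta\|\F(u)-\F(w)\|$ for $u,w\in\B$;
\item[(A3)] equation \eqref{eq:model} has a solution $\bar u\in\B_\wp(u_0)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:data}
The measurements $v_1,v_2,\dots$ are i.i.d., with $\E v_1=v$ and $0<\sigma^2:=\E\|v_1-v\|^2<\infty$. The initial iterates $u_0^{(m)}\in\mathcal D(\F)$ converge to $u_0$ in probability.
\end{assumption}

In the notation of \cite{BG}, $u_0=\Psi_\theta(v)$. For $m\ge2$ let $\tau_m\ge0$ and $K_m\in\{1,2,\dots\}$ be deterministic, and set
\[
\delta_m:=\|\vm-v\|,\qquad t_m:=\tau_mz_m/\sqrt m .
\]
Then $\E\delta_m^2=\sigma^2/m$ and $\E z_m^2=\sigma^2$. By the strong law of large numbers, $\delta_m\to0$ and $z_m\to\sigma$ almost surely.

\begin{rulethm}[Statistical discrepancy principle]\label{rule:stat}
Fix $R\in[\frac52\wp,\infty]$. Let $k_m$ be the least $k\ge0$ for which one of the following holds:
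\[
\text{\rm(S1) }\|\F(u_k^{(m)})-\vm\|\le t_m;\qquad
\text{\rm(S2) }k=K_m;\qquad
\text{\rm(S3) }u_{k+1}^{(m)}\notin\mathcal D(\F)\cap\B_R(u_0^{(m)}).
\]
\end{rulethm}

For $R=\infty$ this is the rule of \cite{BG}, and (S3) only ensures that the iteration is defined. A finite $R$ is used for some of the moment estimates.

\begin{rulethm}[Heuristic principle]\label{rule:heur}
Fix $\varrho\ge1$. Let $k_m^*$ be the least minimizer of $(k+\varrho)\|\F(u_k^{(m)})-\vm\|^2$ over $0\le k\le k_m$.
\end{rulethm}

\section{Convergence analysis under the statistical discrepancy principle}\label{sec:stat}

\subsection{The method}
We keep the parameters of \cite{BG}. Let $\zeta_0,\zeta_1,\nu_0,\nu_1,\nu_2>0$. For a point $u$, data $y$ and $r=\F(u)-y$, put
\begin{equation}\label{eq:steps}
\alpha=\min\Big\{\frac{\zeta_0\|r\|}{\|\F'(u)^*r\|},\zeta_1\Big\},\qquad
\beta=\min\Big\{\frac{\nu_0\|r\|^2}{\|G(u)\|},\frac{\nu_1}{\|G(u)\|},\nu_2\Big\},
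\end{equation}
with $\alpha=\zeta_1$ if $\F'(u)^*r=0$ and $\beta=0$ if $G(u)=0$. Then \eqref{eq:scheme} reads $u_{k+1}^{(m)}=T(u_k^{(m)},\vm)$, where
\[
T(u,y):=u-\alpha\F'(u)^*r-\beta G(u).
\]
The vector $\alpha\F'(u)^*r$ is the metric projection of $\zeta_1\F'(u)^*r$ onto the centered ball of radius $\zeta_0\|r\|$. Likewise, $\beta G(u)$ is the projection of $\nu_2G(u)$ onto the centered ball of radius $\min\{\nu_0\|r\|^2,\nu_1\}$. Hence $T$ is continuous.

Let $\zeta>0$ be a lower bound for the step sizes $\alpha$ at points where (A1) holds; $\min\{\zeta_0/B,\zeta_1\}$ is always one. Throughout Sections~\ref{sec:stat} and~\ref{sec:heur} we impose Assumptions~\ref{ass:F} and~\ref{ass:data} together with
\begin{equation}\label{eq:C0}
\mathcal C_0:=(1-\eta)\zeta-\nu_0(\wp+\nu_1)-\zeta_0^2>0,
\end{equation}
which follows from the parameter condition of \cite{BG}. Put $\mathcal C_1:=4\zeta_1^2/\mathcal C_0$. The next lemma is the usual descent estimate, except that the reference point need not be a solution.

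\begin{lemma}\label{lem:step}
If $u,w\in\B$, $\|u-w\|\le\wp$ and $y\in\V$, then
\[
\|T(u,y)-w\|^2\le\|u-w\|^2-\mathcal C_0\|\F(u)-y\|^2+\mathcal C_1\|\F(w)-y\|^2 .
\]
\end{lemma}
\begin{proof}
Let $d=\|\F(w)-y\|$ and $h=u-T(u,y)$. By \eqref{eq:steps}, $\|h\|^2\le2(\zeta_0^2+\nu_0\nu_1)\|r\|^2$ and
\begin{equation}\label{eq:graphterm}
\beta\langle G(u),u-w\rangle\ge-\nu_0\wp\|r\|^2 .
\end{equation}
By (A2), $\|\F'(u)(u-w)-r\|\le\eta\|r\|+(1+\eta)d$. Therefore
\[
\langle h,u-w\rangle\ge\big((1-\eta)\zeta-\nu_0\wp\big)\|r\|^2-2\zeta_1d\|r\|.
\]
It follows that $\|h\|^2-2\langle h,u-w\rangle\le-2\mathcal C_0\|r\|^2+4\zeta_1d\|r\|\le-\mathcal C_0\|r\|^2+\mathcal C_1d^2$.
\end{proof}

\subsection{Convergence for exact data}
Let $u_{k+1}=T(u_k,v)$. The argument of \cite{HNS}, as adapted in \cite{BG}, does not depend on the dimension. We include it for completeness.

\begin{proposition}\label{prop:exact}
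All $u_k$ lie in $\B_{2\wp}(u_0)$, $\sum_k\|\F(u_k)-v\|^2<\infty$, and $u_k$ converges to a solution $\ud$ of \eqref{eq:model}. If $\F(u_k)=v$, then $u_k=\ud$.
\end{proposition}
\begin{proof}
Write $r_j=\F(u_j)-v$. By Lemma~\ref{lem:step} with $w=\bar u$, the distance $\|u_k-\bar u\|\le\wp$ is nonincreasing and $\sum_j\|r_j\|^2<\infty$. Given $k\le l$, let $n$ minimize $\|r_n\|$ over $[k,l]$. For $j\in[k,l]$, (A2) gives
\[
\|\F'(u_j)(u_n-\bar u)\|\le2\big(\|\F(u_n)-\F(u_j)\|+\|r_j\|\big)\le6\|r_j\|,
\]
so $|\langle u_{j+1}-u_j,u_n-\bar u\rangle|\le(6\zeta_1+\nu_0\wp)\|r_j\|^2$. For $i\in\{k,l\}$ we conclude that
\[
\|u_i-u_n\|^2=\|u_i-\bar u\|^2-\|u_n-\bar u\|^2-2\langle u_i-u_n,u_n-\bar u\rangle\to0
\]
as $k\to\infty$, uniformly in $l$. Thus $(u_k)$ is Cauchy, and its limit solves \eqref{eq:model}. The last claim holds because every solution is a fixed point of $T(\cdot,v)$.
\end{proof}

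From now on $\ud$ denotes this limit, and
\[
A:=\F'(\ud),\qquad \sigma_\perp^2:=\E\big[\dist(v_1-v,\ran A)^2\big].
\]
If $A$ has dense range, then $\sigma_\perp=0$ for every noise distribution.

\subsection{Stability analysis}
This subsection is deterministic. Given $x_0\in\mathcal D(\F)$, $y\in\V$, $t\ge0$ and an integer $K\ge1$, write
\[
x_{k+1}=T(x_k,y),\quad r_k=\F(x_k)-y,\quad\delta=\|y-v\|,\quad s=(t^2+1/K)^{1/2}.
\]
Let $k_*$ be the index given by Rule~\ref{rule:stat} with threshold $t$ and budget $K$. We first control a fixed number of steps, and then all the remaining ones.

\begin{lemma}\label{lem:finite}
Let $0<\varepsilon\le\wp/16$. There are $\ell\ge0$ and $\epsilon_1\in(0,\varepsilon]$ with the following property. If $\max\{\|x_0-u_0\|,\delta,s\}\le\epsilon_1$, then
\[
k_*\ge\ell,\qquad x_0,\dots,x_\ell\in\B,\qquad\|x_\ell-\ud\|\le\varepsilon,\qquad\|r_k\|>\epsilon_1\ \text{ for }k<\ell,
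\]
and moreover
\begin{equation}\label{eq:inside}
\B_{4\varepsilon}(\ud)\subset\B\cap\B_R(x_0).
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell$ be the least index with $\|u_\ell-\ud\|\le\varepsilon/2$. For $k<\ell$ we have $u_k\ne\ud$, hence $\F(u_k)\ne v$. By continuity of $T$ and $\F$, a small enough $\epsilon_1$ ensures that $\|x_k-u_k\|\le\varepsilon/2$ for $k\le\ell$, that $\|r_k\|>\epsilon_1\ge t$ for $k<\ell$, and that $K\ge\epsilon_1^{-2}>\ell$. The points $x_0,\dots,x_\ell$ and the ball $\B_{4\varepsilon}(\ud)$ then lie in $\B_{9\wp/4}(u_0)\subset\B\cap\B_R(x_0)$. In particular, none of (S1)--(S3) holds for $k<\ell$.
\end{proof}

\begin{proposition}\label{prop:stab}
Let $\varepsilon$ and $\ell$ be as in Lemma~\ref{lem:finite}. For every sufficiently small $\epsilon_0>0$ the following holds. Suppose that some $w\in\B$ satisfies
\begin{equation}\label{eq:good}
\max\{\|x_0-u_0\|,\,s,\,\|w-\ud\|\}\le\epsilon_0,\qquad\|\F(w)-y\|\le\epsilon_0s .
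\end{equation}
Then Lemma~\ref{lem:finite} applies, {\rm(S1)} or {\rm(S2)} holds at $k_*$, and
\[
\max_{\ell\le k\le k_*}\|x_k-\ud\|\le4\varepsilon,\qquad\sum_{k=\ell}^{k_*-1}\|r_k\|^2\le\frac{10\varepsilon^2}{\mathcal C_0}.
\]
\end{proposition}
\begin{proof}
Take $\epsilon_0\le\min\{1,\epsilon_1/(B+1)\}$ with $\mathcal C_1\epsilon_0^2\le\min\{\mathcal C_0/2,\varepsilon^2\}$. Then $\delta\le\|\F(w)-y\|+B\|w-\ud\|\le(B+1)\epsilon_0$, so Lemma~\ref{lem:finite} applies. We claim that, for $\ell\le k\le k_*$,
\begin{equation}\label{eq:ind}
\|x_k-w\|^2+\frac{\mathcal C_0}2\sum_{j=\ell}^{k-1}\|r_j\|^2\le\Big(4+\frac kK\Big)\varepsilon^2 .
\end{equation}
For $k\le K$ this inequality implies $x_k\in\B_{4\varepsilon}(\ud)$, and it is true for $k=\ell$. Suppose it holds for some $k\le k_*$ at which (S1) and (S2) both fail. Then $\|r_k\|>t$, and so
\begin{equation}\label{eq:absorb}
\mathcal C_1\|\F(w)-y\|^2\le\mathcal C_1\epsilon_0^2\Big(t^2+\frac1K\Big)\le\frac{\mathcal C_0}2\|r_k\|^2+\frac{\varepsilon^2}K .
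\end{equation}
Lemma~\ref{lem:step} now gives \eqref{eq:ind} for $k+1\le K$. By \eqref{eq:inside}, (S3) fails at $k$ as well, so $k<k_*$. This proves all the assertions.
\end{proof}

\subsection{Convergence for noisy data}
It remains to find a point $w$ as in \eqref{eq:good}. We use the law of the iterated logarithm in the following form (\cite[Corollary 8.8]{LT}, \cite[Theorem 5]{HJP}): if $Y_i$ are i.i.d., centered and square integrable in a separable Hilbert space, then
\begin{equation}\label{eq:LIL}
\limsup_{m\to\infty}\frac{\|Y_1+\dots+Y_m\|}{\sqrt{2m\log\log m}}\le\big(\E\|Y_1\|^2\big)^{1/2}\quad\text{almost surely.}
\end{equation}

\begin{lemma}\label{lem:point}
For every $\sigma'>\sigma_\perp$ there are a constant $C$ and random points $w_m\in\B$ with $\|w_m-\ud\|\le C\delta_m$ such that $d_m:=\|\F(w_m)-\vm\|$ satisfies
\[
\limsup_{m\to\infty}\PP\big(\sqrt m\,d_m>x\big)\le\frac{\sigma'^2}{x^2}\quad(x>0),\qquad
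\limsup_{m\to\infty}\frac{\sqrt m\,d_m}{\sqrt{2\log\log m}}\le\sigma'\quad\text{a.s.}
\]
\end{lemma}
\begin{proof}
The Gram--Schmidt process gives an orthonormal basis of $\overline{\ran A}$ of the form $\phi_j=Ah_j$. Put $J=\sum_{j\le n}\langle\cdot,\phi_j\rangle h_j$, so that $P=AJ$ is the orthogonal projection onto the span of $\phi_1,\dots,\phi_n$. By dominated convergence we can fix $n$ with $\E\|(I-P)(v_1-v)\|^2\le\sigma'^2$.

Let $w_m=\ud+J(\vm-v)$ if $\|J\|\delta_m\le\wp$, and $w_m=\ud$ otherwise. Since $\F$ is differentiable at $\ud$,
\[
d_m\le\|(I-P)(\vm-v)\|+\omega(\delta_m)\delta_m
\]
for a deterministic function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$. The sequence $\sqrt m\,\delta_m$ is bounded in probability, and it is $O(\sqrt{\log\log m})$ almost surely by \eqref{eq:LIL}. Hence the last term is negligible in both limits. Chebyshev's inequality and \eqref{eq:LIL}, applied to $Y_i=(I-P)(v_i-v)$, give the two claims.
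\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:F} and~\ref{ass:data} and condition \eqref{eq:C0} hold. Let $k_m$ be given by Rule~\ref{rule:stat}, and suppose that $\gamma_m/m\to0$.
\begin{enumerate}
\item[(i)] If $\gamma_m\to\infty$, or if $\sigma_\perp=0$ and $\liminf\gamma_m>0$, then $\um\to\ud$ in probability. The probability that the iteration is ended by {\rm(S3)} alone tends to zero.
\item[(ii)] In the situation of {\rm(i)}, let $0<p<\infty$ and $\E\|u_0^{(m)}-u_0\|^p\to0$. If $R<\infty$, then
\[
\lim_{m\to\infty}\E\|\um-\ud\|^p=0 .
\]
For $p=2$ this also holds with $R=\infty$, provided that {\rm(A1)} and {\rm(A2)} hold on all of $\U$, $\|\bar u\|\le\wp$ and $K_m=O(m)$.
\item[(iii)] Let $u_0^{(m)}\to u_0$ almost surely. If $\gamma_m/\log\log m\to\infty$, or if $\sigma_\perp=0$ and $\liminf\gamma_m/\log\log m>0$, then $\um\to\ud$ almost surely.
\end{enumerate}
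\end{theorem}
\begin{proof}
\textbf{Step 1.} Fix $\varepsilon\in(0,\wp/16]$ and take $\epsilon_0$ from Proposition~\ref{prop:stab}. Then fix $\sigma'>\sigma_\perp$ and take $w_m$ from Lemma~\ref{lem:point}; note that $\epsilon_0$ does not depend on $\sigma'$. We apply the proposition with
\[
(x_0,y,t,K,w)=(u_0^{(m)},\vm,t_m,K_m,w_m),\qquad s_m=(t_m^2+1/K_m)^{1/2}.
\]
Let $c=\min\{1,\sigma/2\}$. Almost surely $w_m\to\ud$, $s_m\to0$, and $s_m\ge c\sqrt{\gamma_m/m}$ for large $m$. Since $u_0^{(m)}\to u_0$, the only part of \eqref{eq:good} left to check is
\begin{equation}\label{eq:check}
\sqrt m\,d_m\le\epsilon_0c\sqrt{\gamma_m}.
\end{equation}

\medskip\noindent\textbf{Step 2.} For $0<\gamma<\liminf\gamma_m$, Lemma~\ref{lem:point} gives
\[
\limsup_{m\to\infty}\PP\big(\eqref{eq:good}\text{ fails}\big)\le\frac{\sigma'^2}{\epsilon_0^2c^2\gamma}.
\]
Under either hypothesis of (i), the right side can be made arbitrarily small by the choice of $\gamma$ and $\sigma'$. So with probability tending to one, $\|\um-\ud\|\le4\varepsilon$ and (S1) or (S2) holds at $k_m$. This proves (i).

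\medskip\noindent\textbf{Step 3.} Under either hypothesis of (iii), we can choose $\sigma'>\sigma_\perp$ and $0<\gamma<\liminf\gamma_m/\log\log m$ with $\sqrt2\,\sigma'<\epsilon_0c\sqrt\gamma$. By Lemma~\ref{lem:point}, almost surely \eqref{eq:check} holds for all large $m$. Hence $\limsup\|\um-\ud\|\le4\varepsilon$ almost surely. Letting $\varepsilon\to0$ along a sequence proves (iii).

\medskip\noindent\textbf{Step 4.} For (ii), it suffices to show that $\max_{k\le k_m}\|u_k^{(m)}-\ud\|^p$ is uniformly integrable for large $m$. If $R<\infty$, this follows from
\begin{equation}\label{eq:crude}
\|u_k^{(m)}-\ud\|\le R+2\wp+\|u_0^{(m)}-u_0\|\qquad(k\le k_m).
\end{equation}
In the second case, Lemma~\ref{lem:graph} gives $\langle G(u),u-\bar u\rangle\ge-\wp\|G(u)\|$ for every $u\in\U$. Thus \eqref{eq:graphterm}, and with it Lemma~\ref{lem:step}, holds for $w=\bar u$ and all $u$. Consequently
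\[
\|u_k^{(m)}-\bar u\|^2\le\|u_0^{(m)}-\bar u\|^2+\mathcal C_1K_m\delta_m^2\qquad(k\le k_m),
\]
and Lemma~\ref{lem:app}(i) completes the proof.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 3.9]{BG} give $\gamma_m\to\infty$ and $\gamma_m/m\to0$, so part (i) applies with $R=\infty$. The budget used there is calibrated so that $(K_m+1)\max_{j\le K_m}\E\|u_j^{(m)}-u_j\|^2\to0$. Then $\E\max_{j\le K_m}\|u_j^{(m)}-u_j\|^2\to0$, and $\|\um-\ud\|^2$ is uniformly integrable. We therefore recover that theorem together with the endpoint $p=2$.
\end{remark}

\subsection{Convergence rates}
We begin with operators whose linearization has closed range, which includes every finite-dimensional problem. Let $\mathcal M=\{u\in\B:\F(u)=v\}$. By (A2),
\begin{equation}\label{eq:equiv}
(1-\eta)\|\F(u)-v\|\le\|A(u-\ud)\|\le2\|\F(u)-v\|\qquad(u\in\B),
\end{equation}
so $\mathcal M=\B\cap(\ud+\ker A)$.

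\begin{theorem}\label{thm:closed}
Let $A$ have closed range and let $R=\frac52\wp$. There are $C>0$ and $q\in(0,1)$ such that, for all $m\ge2$ and all choices of $\tau_m$ and $K_m$,
\[
\E\big[\dist(\um,\mathcal M)^2\big]\le C\Big(\frac{(1+\tau_m^2)\sigma^2}m+q^{K_m}+\E\|u_0^{(m)}-u_0\|^2\Big).
\]
\end{theorem}
\begin{proof}
Choose $c_A>0$ with $\|Ah\|\ge c_A\dist(h,\ker A)$ for all $h$, and put $q=\max\{\frac12,1-\mathcal C_0c_A^2/8\}$. It suffices to prove the deterministic bound
\begin{equation}\label{eq:detclosed}
\dist(x_{k_*},\mathcal M)^2\le C\big(\delta^2+t^2+q^K+\|x_0-u_0\|^2\big).
\end{equation}
Use Lemma~\ref{lem:finite} with $\varepsilon=\wp/16$, and let $C'=(\mathcal C_0+\mathcal C_1)/(1-q)$. If the hypothesis of that lemma fails, or if $C'\delta^2>\varepsilon^2$, then the bracket in \eqref{eq:detclosed} is bounded below by a positive constant, and \eqref{eq:detclosed} follows from \eqref{eq:crude}. Assume that neither happens.

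Let $\Pi$ be the projection onto $\ud+\ker A$, and let $D_k=\|x_k-\Pi x_k\|$. This affine space contains $\bar u$. For $k\le k_*$ we therefore have $x_k\in\B$ and
\[
\|\Pi x_k-u_0\|^2\le\|x_k-u_0\|^2+\wp^2\le(R+\varepsilon)^2+\wp^2<9\wp^2,
\]
so $\Pi x_k\in\mathcal M$. By \eqref{eq:equiv}, $c_AD_k\le2(\|r_k\|+\delta)$, whence $\|r_k\|^2\ge c_A^2D_k^2/8-\delta^2$. Lemma~\ref{lem:step} with $w=\Pi x_k$ gives $D_{k+1}^2\le qD_k^2+(\mathcal C_0+\mathcal C_1)\delta^2$ as long as $D_k\le\wp$. By induction,
\[
D_k^2\le q^{k-\ell}\varepsilon^2+C'\delta^2\le2\varepsilon^2\qquad(\ell\le k\le k_*).
\]
This proves \eqref{eq:detclosed} if (S2) holds at $k_*$. If (S1) holds, then $D_{k_*}\le2(t+\delta)/c_A$.

If (S3) holds, then $\mathcal C_1(k_*+1)\delta^2>\varepsilon^2$. Indeed, otherwise Lemma~\ref{lem:step} with $w=\ud$ would give $\|x_k-\ud\|^2\le2\varepsilon^2$ for $\ell\le k\le k_*+1$, and (S3) would contradict \eqref{eq:inside}. Hence $q^{k_*}\le C/(k_*+1)\le C\delta^2$, and \eqref{eq:detclosed} follows again.
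\end{proof}

If $\tau_m$ is bounded and $\E\|u_0^{(m)}-u_0\|^2=O(1/m)$, the budget $K_m=\lceil\log m/\log(1/q)\rceil$ thus gives the rate $O(1/m)$.

When the range is not closed, smoothness assumptions are needed. Let $A$ be injective, $\Theta=(A^*A)^{1/2}$ and $0<\mu\le1$. Put $\|h\|_\mu=\|\Theta^{-\mu}h\|$ for $h\in\ran\Theta^\mu$, and $\|h\|_\mu=\infty$ otherwise.

\begin{assumption}\label{ass:rate}
The operator $A$ is injective, and there is $c_1>0$ such that:
\begin{enumerate}
\item[(R1)] $\F'(u)=Q_uA$ for $u\in\B$, with linear operators $Q_u$ satisfying $\|Q_u-I\|\le c_1\|u-\ud\|$;
\item[(R2)] either $G\equiv0$, or $G(\ud)\ne0$ and $\|G(u)\|_\mu\le c_1(1+\|u-\ud\|_\mu)$ for $u\in\B$;
\item[(R3)] the sequence $\|u_0^{(m)}-\ud\|_\mu$ is bounded in probability.
\end{enumerate}
\end{assumption}

Condition (R1) is that of \cite{HNS,Jin} and is trivial for linear $\F$. Condition (R3) is a source condition, with no smallness requirement.

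\begin{remark}
Condition (R2) holds in the following standard situation. Let $\mathcal S$ be a torus, let $g$ be translation invariant, and let $\|Ah\|$ be equivalent to $\|h\|_{H^{-a}}$ for some $a>0$. Then $\|\cdot\|_\mu$ is equivalent to the norm of $H^{a\mu}$ \cite[Corollary 8.22]{EHN}. Since $G$ commutes with translations, Lemma~\ref{lem:graph} gives $\|G(u)(\cdot+h)-G(u)\|\le2D_N\|u(\cdot+h)-u\|$. The description of Sobolev norms by differences then yields $\|G(u)\|_{H^{a\mu}}\le C\|u\|_{H^{a\mu}}$ when $a\mu\le1$. So (R2) holds if $a\mu\le1$, $\ud\in H^{a\mu}$ and $G(\ud)\ne0$.
\end{remark}

\begin{lemma}\label{lem:rate}
Let {\rm(R1)} and {\rm(R2)} hold with $A$ injective. There is $\epsilon_0>0$, and for each $M$ a constant $C$, such that the following holds. If \eqref{eq:good} is satisfied, $\|\F(w)-y\|\le\epsilon_0t$ and $\|x_0-\ud\|_\mu\le M$, then
\[
\|x_{k_*}-\ud\|\le C\big((t+\delta)^{\mu/(1+\mu)}+K^{-\mu/2}\big)+2\|w-\ud\| .
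\]
\end{lemma}
\begin{proof}
Write $e_k=x_k-\ud$, and let $\alpha_k,\beta_k$ be the parameters \eqref{eq:steps} at $x_k$.

\medskip\noindent\textbf{Step 1.} Apply Proposition~\ref{prop:stab} with $\varepsilon$ so small that $\|G\|\ge\|G(\ud)\|/2$ on $\B_{4\varepsilon}(\ud)$. Then $\beta_k\le C\|r_k\|^2$ for $\ell\le k<k_*$. The terms with $k<\ell$ are bounded, so
\begin{equation}\label{eq:sum}
\sum_{k<k_*}\big(\|r_k\|^2+\beta_k\big)\le C .
\end{equation}
The term $1/K$ is now absent from \eqref{eq:absorb}. Hence $\|x_k-w\|$ is nonincreasing for $\ell\le k\le k_*$, and
\begin{equation}\label{eq:quasi}
\|e_{k_*}\|\le\|e_k\|+2\|w-\ud\|\qquad(\ell\le k\le k_*).
\end{equation}

\medskip\noindent\textbf{Step 2.} Let $k<k_*$, and let $A=U\Theta$ be the polar decomposition. By (R1), $\F'(x_k)^*r_k=\Theta U^*Q_{x_k}^*r_k$. Write $Q_{x_k}^*r_k=Ae_k+p_k$, where
\[
p_k=(Q_{x_k}^*-I)r_k+\int_0^1(Q_{\ud+\theta e_k}-I)Ae_k\,d\theta+v-y .
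\]
By (R1) and \eqref{eq:equiv}, $\|p_k\|\le C(\|e_k\|\|r_k\|+\delta)$. By (R2) and induction, $e_k=\Theta^\mu f_k$, where $\|f_0\|\le M$ and
\[
f_{k+1}=\tilde f_k-\beta_k\Theta^{-\mu}G(x_k),\qquad
\tilde f_k=f_k-\alpha_k\big(\Theta^2f_k+\Theta^{1-\mu}U^*p_k\big).
\]
The last bracket equals $\Theta^{1-\mu}U^*Q_{x_k}^*r_k$, so its norm is at most $C\|r_k\|$.

Put $a_k=\|\Theta f_k\|$ and $X_k=1+\|f_k\|^2$. The interpolation inequality gives
\begin{equation}\label{eq:interp}
\|e_k\|\le a_k^\mu\|f_k\|^{1-\mu},\qquad\|\Theta^{1-\mu}f_k\|\le a_k^{1-\mu}\|f_k\|^\mu .
\end{equation}
Together with Young's inequality, this yields
\[
\|\Theta^{1-\mu}f_k\|\|p_k\|\le Ca_k\|f_k\|\|r_k\|+C\delta a_k^{1-\mu}\|f_k\|^\mu\le\tfrac12a_k^2+C\big(\|r_k\|^2+\delta^{2/(1+\mu)}\big)X_k .
\]
Expanding the square, we obtain $\|\tilde f_k\|^2\le\|f_k\|^2-\zeta a_k^2+C(\|r_k\|^2+\delta^{2/(1+\mu)})X_k$. In particular $\|\tilde f_k\|^2\le CX_k$. Since $\|G(x_k)\|_\mu^2\le CX_k$ and $\beta_k\le\nu_2$, it follows that
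\begin{equation}\label{eq:gronwall}
X_{k+1}+\zeta a_k^2\le\Big(1+C\big(\|r_k\|^2+\beta_k+\delta^{2/(1+\mu)}\big)\Big)X_k .
\end{equation}

\medskip\noindent\textbf{Step 3.} Let $n=\min\{K,\lceil(t+\delta)^{-2/(1+\mu)}\rceil\}$, with $n=K$ if $t+\delta=0$. For small $\epsilon_0$ we have $n>2\ell$ and $n\delta^{2/(1+\mu)}\le2$. By \eqref{eq:sum} and \eqref{eq:gronwall},
\[
X_k\le C\quad(k\le\min\{n,k_*\}),\qquad\sum_{k<\min\{n,k_*\}}a_k^2\le C .
\]
If $k_*<n$, then (S1) holds at $k_*$, so $\|Ae_{k_*}\|\le2(t+\delta)$. The claim then follows from $\|e_{k_*}\|\le\|Ae_{k_*}\|^{\mu/(1+\mu)}\|f_{k_*}\|^{1/(1+\mu)}$. If $k_*\ge n$, some $k\in[\ell,n)$ has $a_k^2\le C/n$. By \eqref{eq:interp}, $\|e_k\|\le Cn^{-\mu/2}$, and \eqref{eq:quasi} gives the claim.
\end{proof}

\begin{theorem}\label{thm:source}
Let Assumption~\ref{ass:rate} hold, let $\gamma_m/m\to0$, and put
\[
\varphi_m=\big(\tau_m/\sqrt m\big)^{\mu/(1+\mu)}+K_m^{-\mu/2}.
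\]
\begin{enumerate}
\item[(i)] If $\tau_m\to\infty$, or if $\sigma_\perp=0$ and $\liminf\tau_m>0$, then $\|\um-\ud\|/\varphi_m$ is bounded in probability.
\item[(ii)] If $R<\infty$, $\tau_m^2/\log m\to\infty$, $\|u_0-\ud\|_\mu<\infty$ and $\E\|u_0^{(m)}-u_0\|_\mu^2=O(1/m)$, then $\E\|\um-\ud\|^2=O(\varphi_m^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $0<\tau<\liminf\tau_m$, Lemma~\ref{lem:point} gives $\limsup\PP(d_m>\epsilon_0t_m)\le4\sigma'^2/(\epsilon_0\sigma\tau)^2$. Choosing $\sigma'$, $\tau$ and $M$ suitably, we see that Lemma~\ref{lem:rate} applies with $w=w_m$, for large $m$, outside an event of arbitrarily small probability. Both $t_m+\delta_m$ and $\|w_m-\ud\|$ are of order $\tau_m/\sqrt m$ in probability, which proves (i).

(ii) Take $w=\ud$ and $M=1+\|u_0-\ud\|_\mu$. By Lemma~\ref{lem:app}(ii), $\PP(\delta_m>\epsilon_0t_m)=O(1/m)$. By Markov's inequality, the conditions of Lemma~\ref{lem:rate} on $x_0$ fail with probability $O(1/m)$, and $\PP(s_m>\epsilon_0)=O(\tau_m^2/m)$. By \eqref{eq:crude}, these events contribute $O(\tau_m^2/m)=O(\varphi_m^2)$ to the mean square error. On their complement, apply Lemma~\ref{lem:rate}, Jensen's inequality and $\E(t_m+\delta_m)^2=O(\tau_m^2/m)$.
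\end{proof}

With dense range, constant $\tau_m$ and $K_m=m$, part (i) gives the order $m^{-\mu/(2+2\mu)}$. This is the classical worst-case order for the noise level $m^{-1/2}$. We do not claim optimality for a fixed noise covariance; compare \cite{Jahn}.

\section{Convergence analysis under the heuristic rule}\label{sec:heur}
\noindent In \cite{BG}, the Hanke--Raus type functional \cite{HR} of Rule~\ref{rule:heur} is minimized over all iterates, and the residuals are assumed to stay above a fixed multiple of $\delta_m$. When the search ends at $k_m$, this assumption is unnecessary. The choice $\tau_m=0$ is allowed, and then the variance is not estimated at all.

\begin{theorem}\label{thm:heur}
The convergence statements of Theorem~\ref{thm:main} remain true with $k_m^*$ in place of $k_m$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:stab} controls every index in $[\ell,k_*]$, and Step 4 in the proof of Theorem~\ref{thm:main} controls every index up to $k_m$. So it suffices to show that, under \eqref{eq:good} with $\epsilon_0$ small, every minimizer of $\Omega(k)=(k+\varrho)\|r_k\|^2$ on $[0,k_*]$ is at least $\ell$.

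By Lemma~\ref{lem:finite}, $\Omega(k)>\epsilon_1^2$ for $k<\ell$. Since $\sum_j\|\F(u_j)-v\|^2<\infty$, some $j$ satisfies $(j+\varrho)\|\F(u_j)-v\|^2<\epsilon_1^2$. Take $\epsilon_0$ so small that $K>j$, that $(j+\varrho)t^2<\epsilon_1^2$, and, by continuity of $T$, that $\Omega(j)<\epsilon_1^2$ if $j\le k_*$. If instead $k_*<j$, then (S1) holds at $k_*$, and $\Omega(k_*)\le(j+\varrho)t^2<\epsilon_1^2$. In both cases the minimum is below $\epsilon_1^2$, so it is not attained before $\ell$.
\end{proof}

\section{Examples and sharpness analysis}\label{sec:sharp}
\noindent We now show that the conditions on $\gamma_m$ are necessary. Every example has $\wp=1$, Gaussian noise, deterministic initial iterates $u_0^{(m)}\to u_0$, and a globally defined operator with Lipschitz derivative. Conditions (A1) and (A2) hold everywhere, with $B=2$ and $\eta\le\frac12$. We take
\[
\zeta_0=\tfrac18,\qquad\zeta=\zeta_1=\tfrac1{16},\qquad\nu_0=\tfrac1{256},\qquad\nu_1=\nu_2=1 .
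\]
Then \eqref{eq:C0} holds, and the step size is always $\alpha=\frac1{16}$.

\begin{theorem}\label{thm:sharp}
Let $(\tau_m)$, $(K_m)$ and $R\in[\frac52,\infty]$ be arbitrary. In each of the cases {\rm(a)--(c)} there is a problem as above, with $\F$ injective and $g=0$, for which $\um$ does not converge to $\ud$ in probability.
\begin{enumerate}
\item[(a)] $\gamma_m/m\not\to0$. Here $A$ can be taken invertible.
\item[(b)] $\liminf\gamma_m<\infty$.
\item[(c)] $\liminf\gamma_m=0$. Here $A$ can be taken to have dense range.
\end{enumerate}
In case {\rm(b)}, convergence to $\ud$ also fails for a linear problem on two pixels. Furthermore:
\begin{enumerate}
\item[(d)] If $\liminf_{M\to\infty}(\max_{m\le M}\gamma_m)/\log\log M=0$, then almost sure convergence fails for a problem with $\F$ injective, $g=0$ and $A$ of dense range.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section. In all examples $v=0$. We write $b_m=\sqrt{\gamma_m/m}$, so that
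\begin{equation}\label{eq:b}
t_m\le z_mb_m,\qquad K_mb_m^2\ge1 .
\end{equation}
Let $Z_i$ be independent standard normal variables, and let $\bar Z_m$ be the mean of the first $m$.

\subsection{Linear examples}
For (a), take $\F(u)=u$ on $\mathbb R$, $u_0^{(m)}=1$ and $v_i=\sigma Z_i$. Along a subsequence, either $K_m\le K$ for a fixed $K$, or $\tau_m/\sqrt m\ge c>0$. In the first case $\um\ge(15/16)^K-\delta_m$. In the second case choose $\sigma=2/c$; then $k_m=0$ with probability tending to one. Either way $\um$ does not tend to $\ud=0$.

For the two-pixel problem, join the pixels by one edge with $g=\lambda=1$. Take $\F(u)=(u(1)+u(2),0)$, $v_i=(0,Z_i)$ and $u_0^{(m)}=u_0=\ud=(\frac12,-\frac12)$. Then $u_k^{(m)}=(\xi_k,-\xi_k)$, the residual has norm $\delta_m$, the gradient term vanishes, and $G(u_k^{(m)})=\psi(2\xi_k)(1,-1)$.

Consider the event $\{16b_m\le\delta_m\le1,\ z_m\le2\}$. Its probability is bounded below along a subsequence on which $\gamma_m$ is bounded. On this event each step moves $\xi_k$ in the direction of zero by at most $1/256$. Neither (S1) nor (S3) occurs, so $k_m=K_m$. While $\xi_k\in[\frac14,\frac12]$, the step in $\xi_k$ equals $\nu_0\delta_m^2/\sqrt2$, which is at least $1/(\sqrt2K_m)$ by \eqref{eq:b}. Hence $|\xi_{K_m}|\le\frac14$, and $\|\um-\ud\|\ge\sqrt2/4$.

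\subsection{A nonlinear example with a unique solution}
In the last example the graph term moves the iterate along the solution set. We now obtain (b)--(d) without a graph term and with a unique solution. By (a) we may assume $b_m\to0$. Replacing finitely many $b_m$ by $1$, which does not affect large $m$, we may also assume $b_m\le1$.

Fix $\kappa\in(0,\frac14]$ and a partition of $\{2,3,\dots\}$ into sets $I_j$. On $\ell^2(I_j)$, with unit vectors $\mathbf e_m$, let $D_j=\operatorname{diag}(b_m)$. Let $\mathcal E_j$ be the image of the closed unit ball under $D_j$; it is closed and convex. Define
\[
f_j(x)=\tfrac12\|x\|^2-\tfrac12\dist(x,\mathcal E_j)^2,
\]
which is the Moreau envelope of $x\mapsto\|D_jx\|$. Its gradient is the metric projection onto $\mathcal E_j$. Hence $\nabla f_j$ is $1$-Lipschitz, $\nabla f_j(0)=0$, and $|\langle\nabla f_j(x),h\rangle|\le\|D_jh\|$. It follows that
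\begin{equation}\label{eq:rem}
|f_j(x+h)-f_j(x)-\langle\nabla f_j(x),h\rangle|\le\min\{\tfrac12\|h\|^2,\,2\|D_jh\|\}.
\end{equation}
For $m\in I_j$ and $\xi\ge b_m$ we have
\begin{equation}\label{eq:axis}
\nabla f_j(\xi\mathbf e_m)=b_m\mathbf e_m,\qquad 0\le f_j(\xi\mathbf e_m)=b_m\xi-\tfrac12b_m^2\le b_m\xi .
\end{equation}

Given $\omega_j\in[0,1]$, let $\F$ be the orthogonal direct sum of the maps
\[
\F_j(x,y)=\big(D_jx,\ \omega_jy+\kappa f_j(x)\big),\qquad(x,y)\in\ell^2(I_j)\times\mathbb R,
\]
where the variable $y$ is omitted if $\omega_j=0$. Then $\F$ is injective. By \eqref{eq:rem} and the properties of $\nabla f_j$, it has a Lipschitz derivative bounded by $2$ and satisfies (A2) with $\eta=2\kappa$. If all $\omega_j>0$, then $\F'(0)$ is diagonal with positive entries and has dense range.

Take $u_0=\ud=0$ and $u_0^{(m)}=b_m\mathbf e_m$. Let the $j$th block of $v_i$ be $(0,a_jZ_i)$, where $a_j>0$ and $\sum a_j^2\le1$.

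\begin{lemma}\label{lem:escape}
Let $m\in I_j$ be large and let $\omega_j^2K_m\le1$. On the event
\[
\Gamma_m=\Big\{\sqrt m\,\bar Z_m\ge\frac{2\sqrt{\gamma_m}}{\kappa a_j}\Big\},
\]
we have $\|\um\|\ge1-e^{-1/16}$, provided that $z_m\le2$ and $\delta_m\le1$.
\end{lemma}
\begin{proof}
Write $b=b_m$, $\omega=\omega_j$ and $\vartheta=a_j\bar Z_m$, so that $\kappa\vartheta/b\ge2$. Since the step size is constant, the blocks evolve independently. We claim that, for $k\le K_m$, block $j$ of the iterate has the form $(\xi_k\mathbf e_m,y_k)$ with
\[
b\le\xi_k\le\kappa\vartheta/b,\qquad0\le y_k\le k\alpha\omega\vartheta .
\]
This is true for $k=0$. If it holds for $k$, then by \eqref{eq:axis} the number $\rho_k=\vartheta-\omega y_k-\kappa f_j(\xi_k\mathbf e_m)$ satisfies
\[
\vartheta\ge\rho_k\ge(1-\alpha-\kappa^2)\vartheta\ge\vartheta/2,
\]
and the update is
\[
\xi_{k+1}=(1-\alpha b^2)\xi_k+\alpha b^2\cdot\frac{\kappa\rho_k}b,\qquad y_{k+1}=y_k+\alpha\omega\rho_k .
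\]
Since $1\le\kappa\rho_k/b\le\kappa\vartheta/b$, the claim follows by induction. The same recursion gives $\xi_k\ge1-(1-\alpha b^2)^k$.

The residual is at least $\rho_k\ge b/\kappa>2b\ge t_m$, so (S1) never holds. If (S2) holds at $k_m$, then $\xi_{k_m}\ge1-e^{-\alpha}$ by \eqref{eq:b}. If (S3) holds, then $u=\um$ satisfies
\[
\tfrac52<\|T(u,\vm)-u_0^{(m)}\|\le\|u\|+\tfrac18(2\|u\|+1)+1,
\]
so $\|u\|\ge1$.
\end{proof}

Almost surely $z_m\le2$ and $\delta_m\le1$ for all large $m$. It remains to choose the blocks.

For (b), use a single block with $a_1=1$ and $\omega_1=0$. Then $\PP(\Gamma_m)=\PP(Z_1\ge2\sqrt{\gamma_m}/\kappa)$ does not tend to zero.

For (c) and (d), take $a_j=2^{-j}$, $I_j=(M_{j-1},M_j]$ with $1=M_0<M_1<\cdots$, and $\omega_j=(\max_{m\in I_j}K_m)^{-1/2}$. In case (c), choose $M_j$ with $\gamma_{M_j}\le a_j^2$. Then $\PP(\Gamma_{M_j})\ge\PP(Z_1\ge2/\kappa)>0$ for all $j$.

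In case (d), we use the following consequence of the Darling--Erd\H{o}s theorem \cite{DE}:
\[
\frac{\max_{m\le M}\sqrt m\,\bar Z_m}{\sqrt{2\log\log M}}\to1\quad\text{in probability as }M\to\infty .
\]
Given $M_{j-1}$, we can therefore choose $M_j$ such that
\[
\max_{m\le M_j}\frac{4\gamma_m}{\kappa^2a_j^2}\le\log\log M_j,\qquad
\PP\Big(\max_{m\in I_j}\sqrt m\,\bar Z_m\ge\sqrt{\log\log M_j}\Big)\ge\frac12 .
\]
Then $\PP(\bigcup_{m\in I_j}\Gamma_m)\ge\frac12$ for every $j$. So with probability at least $\frac12$, infinitely many $\Gamma_m$ occur. By Lemma~\ref{lem:escape}, this completes the proof of Theorem~\ref{thm:sharp}.\qed

\section{Concluding remarks}\label{sec:concl}
\noindent Theorems~\ref{thm:main} and~\ref{thm:sharp} identify all thresholds and budgets for which \texttt{E-IRMGL+$\Psi$} converges in probability, both for the general class and for problems with dense linearized range. For the latter class they also settle almost sure convergence when $\gamma_m$ is nondecreasing. Necessity is meant for the class as a whole; an individual problem may tolerate other schedules.

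One gap remains in the table of the introduction. For almost sure convergence in the general class, $\gamma_m/\log\log m\to\infty$ is sufficient, while our examples show only that, for nondecreasing $\gamma_m$, this ratio must stay away from zero. We have also not treated Banach spaces.

\appendix
\section{}\label{sec:app}
\noindent The following estimates need only a finite variance. The second uses the standard symmetrization argument for self-normalized sums; see \cite{PLS} for the scalar case.

\begin{lemma}\label{lem:app}
Under Assumption~\ref{ass:data}:
\begin{enumerate}
\item[(i)] the sequence $m\delta_m^2$ is uniformly integrable;
\item[(ii)] $\PP\big(\delta_m>18z_m\sqrt{2\log m/m}\big)=O(1/m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y_i=v_i-v$.

(i) Given $\varepsilon>0$, truncate and center to split $Y_i$ into two centered i.i.d. parts, the first bounded by some $L$ and the second of variance at most $\varepsilon$. After summation and division by $\sqrt m$, the first part has fourth moment at most $3L^4$ and the second has second moment at most $\varepsilon$. Both bounds are uniform in $m$, which proves (i).

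(ii) Let $S=\sum_{i\le m}Y_i$ and $V^2=\sum_{i\le m}\|Y_i\|^2$, and let primes denote an independent copy. Put $x=\sqrt{2\log m}$, with $m$ so large that $1\le x\le\sqrt m/2$. For independent uniform signs $\epsilon_i$ and fixed vectors $y_i$ in a Hilbert space, \cite[Theorem 3.5]{Pin} gives
\[
\PP\Big(\Big\|\sum_i\epsilon_iy_i\Big\|>x\Big(\sum_i\|y_i\|^2\Big)^{1/2}\Big)\le2e^{-x^2/2}.
\]
The variables $Y_i-Y_i'$ are symmetric, so $\PP(\|S-S'\|>x(V+V'))\le2/m$. By Markov's inequality, $\max\{\|S'\|,V'\}\le2\sigma\sqrt m$ with probability at least $\frac12$. Independence now gives
\[
\PP\big(\|S\|>xV+4x\sigma\sqrt m\big)\le4/m .
\]
We have $\|S\|=m\delta_m$ and $V^2=(m-1)z_m^2+m\delta_m^2\le m(z_m+\delta_m)^2$. Outside the last event, therefore, $\delta_m\le2x(z_m+4\sigma)/\sqrt m$. This is at most $18xz_m/\sqrt m$ if $z_m\ge\sigma/2$.

Finally, $(m-1)z_m^2\ge\sum_{j\le m/2}W_j$, where the variables $W_j=\frac12\|v_{2j}-v_{2j-1}\|^2$ are i.i.d. with mean $\sigma^2$. If $z_m<\sigma/2$, their average is below $\sigma^2/2$. Truncate the $W_j$ at a level at which the mean still exceeds $3\sigma^2/4$. Chebyshev's inequality then gives $\PP(z_m<\sigma/2)=O(1/m)$.
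\end{proof}

\end{document}
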